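# On the dimension of pullback attractors in contracting tanh networks with finite input alphabets

Claude

*Autonomous unpublished manuscript*

## Abstract

Fadera showed that the pullback attractor of a generic contracting echo state network has full dimension when the input values fill an open set. We determine, up to a constant factor, how many input values are needed for full dimension.

Consider a tanh network with $N$ neurons, a scalar input in $[-1,1]$ and recurrent matrix $\rho W_0$, where $\|W_0\|_2=1$ and $0<\rho\le\rho_0<1$. We assume explicit algebraic conditions on the weights, which hold for almost every choice. We prove that for **every** set of $J\ge C\log^2(2/\rho)$ input values, the Hausdorff and box-counting dimensions of the pullback attractor lie between
$$\min\Big\{N,\frac{\log J-C}{\log(1/\rho)}\Big\}\qquad\text{and}\qquad\min\Big\{N,\frac{\log J}{\log(1/\rho)}\Big\}.$$
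The constant $C$ depends on $W_0$, the input weights and $\rho_0$. It does not depend on $\rho$ or on the positions of the values, which may be arbitrarily close together. Thus the threshold for full dimension is of order $\rho^{-N}$. With a linear activation the conclusion can fail even for infinitely many values. The proof gives a dimension bound for exponentially separated, irreducible analytic iterated function systems in any dimension, without conformality or domination.

## 1 Introduction

An echo state network (ESN) [15] stores the history of an input signal in the state of a fixed recurrent network. We study the contracting network
$$\mathbf x[n+1]=\tanh\big(\rho W_0\,\mathbf x[n]+b\,\mathbf u[n+1]\big),\qquad \|W_0\|_2=1,\quad 0<\rho<1, \tag{1}$$
with states in $X=[-1,1]^N$ and scalar inputs in a compact set $U$. The states produced by all input sequences in $U^{\mathbb Z}$ after an infinite washout form the pullback attractor $\mathcal H_U$.

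Fadera [8, Theorem 3.7] proved, under a contraction condition and a rank condition, that $\mathcal H_U$ contains an open set when $U$ does. In particular it has dimension $N$. That proof differentiates with respect to the inputs, so it gives no information about symbolic or quantised signals.

For a finite alphabet, $\mathcal H_U$ is the attractor of an iterated function system (IFS). Tiňo and Hammer [23] used this to bound the dimension of the states of recurrent networks. A covering argument gives $\dim_B\mathcal H_U\le\log\#U/\log(1/\rho)$. The classical lower bounds require the images of the state space under different letters to be disjoint, and this fails when letters are close together.

Much of the recent theory of overlapping systems builds on Hochman's work on self-similar measures [13]. Rapaport [22] extended it to exponentially separated analytic systems on the line, and Feng and Rapaport [11] treated holomorphic systems. Bárány, Kolossváry and Troscheit [4] found a checkable criterion for exponential separation on the line.

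Among non-conformal systems, affine ones are treated in the plane in [3] and in every dimension by Li, Pan and Zhang [20]. Earlier criteria for a self-affine measure to have full dimension are in [21]. Li, Pan, Tong and Xu [19] treat nonlinear planar systems that are uniformly non-conformal and weakly irreducible. In any dimension, Brown and Rodriguez Hertz [6] prove that contracting stationary measures are exact dimensional. The maps in (1) are neither affine nor conformal, and $N$ is arbitrary. To our knowledge, the existing results do not give full dimension for such a system with an arbitrary large alphabet.

We show that, for weights satisfying two explicit conditions and $\rho\le\rho_0<1$, the covering bound is nearly attained by every alphabet with at least $C\log^2(2/\rho)$ letters (Theorem 3.1). Overlaps cost no more than dividing the number of letters by a constant. For the purpose of full dimension, the hypothesis that $U$ has interior can therefore be replaced by $\#U\ge C'\rho^{-N}$, and only the constant $C'$ can be improved. We do not prove that $\mathcal H_U$ has interior in this case.

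In particular, every infinite compact $U$ gives full dimension. Hochman asked the analogous question for similarities of the line [14, Problem 1]. An elementary example shows that the nonlinearity is essential here.

The paper is organised as follows. Section 2 contains notation and preliminary estimates. Section 3 states the theorem for ESNs and a general theorem for analytic reservoirs. The latter is proved in Sections 3.1 and 3.2, and its conditions are verified for ESNs in Section 3.3. Section 4 gives two examples, and Section 5 discusses what remains open.

## 2 Background

### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm on $\mathbb R^N$ or $\mathbb C^N$, $\|\cdot\|_2$ for the operator norm, and $B(x,s)$ for a real ball. The Hausdorff and upper box-counting dimensions are $\dim_H$ and $\dim_B$. Logarithms are natural, and $t^+=\max\{t,0\}$. The positive constants $c,C$ may change from line to line.

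Shannon entropy and mutual information are denoted by $H$ and $I$. The total variation norm is $\|\nu\|_{TV}=\sup_{|F|\le1}|\int F\,d\nu|$.

### 2.2 Input words and the pullback attractor

Let $g_a:X\to X$ be the update map for the input value $a$. For a word $w=a_1\dots a_n$, put
$$G_w=g_{a_1}\circ\dots\circ g_{a_n},$$
so that $a_1$ is the most recent input. When the maps are uniform contractions, the union of the fibres of the pullback attractor is (see [8, Section 2])
$$\mathcal H_U=\Big\{\lim_{n\to\infty}G_{a_1\dots a_n}(0):\ a_1,a_2,\ldots\in U\Big\}.$$

Suppose $U$ is finite, with $J$ elements. Let $a_1,a_2,\dots$ be independent and uniform on $U$, and set
$$Z_i=\lim_{n\to\infty}G_{a_{i+1}\dots a_n}(0),\qquad Z=Z_0.$$
Then $Z_{i-1}=g_{a_i}(Z_i)$. The common law $\mu$ of the $Z_i$ is carried by $\mathcal H_U$ and satisfies $\mu=J^{-1}\sum_a(g_a)_*\mu$.

### 2.3 Analytic reservoirs

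Fix $0<r<1/2$ and $0<\lambda_0<1$. Let $\Omega$ and $\Omega'$ be the open neighbourhoods of $X$ in $\mathbb C^N$ of radii $r$ and $\lambda_0r$, and put $\Omega_{\mathbb R}=\Omega\cap\mathbb R^N$. The supremum norms on $\Omega$ and $\Omega'$ are $\|\cdot\|$ and $\|\cdot\|'$. Let $\mathcal O$ be the space of bounded holomorphic vector fields on $\Omega$ that are real on $\Omega_{\mathbb R}$.

**Definition 2.1.** A family $(g_a)_{a\in U}$ is an *analytic reservoir with rates* $0<\ell\le\lambda\le\lambda_0$ if each $g_a$ is holomorphic on $\Omega$, maps $X$ into $X$, and satisfies
$$\|Dg_a\|_2\le\lambda,\quad\|(Dg_a)^{-1}\|_2\le\ell^{-1}\ \text{ on }\Omega,\qquad |g_a(x)-g_a(y)|\ge\ell|x-y|\ \text{ on }\Omega_{\mathbb R}.$$

For such a family, $g_a(\Omega)\subset\Omega'$. If $w$ has length $n$ and $B(x,s)\subset\Omega_{\mathbb R}$, then $G_w(B(x,s))$ contains $B(G_w(x),\ell^ns)$. By Cauchy's estimates, the derivatives of $G_w$ of any fixed positive order are $O(\lambda^n)$ within distance $r/2$ of $X$.

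The pullback of a vector field is $G_w^*V=(DG_w)^{-1}(V\circ G_w)$. For $V\in\mathcal O$,
$$\|g_a^*V\|\le\ell^{-1}\|V\|'. \tag{2}$$

**Lemma 2.2.** *For an analytic reservoir with $U$ finite, put $s=\dim_H\mathcal H_U$. For every $m\ge1$, the set $\mathcal H_U$ is covered by at most $\ell^{-ms}$ closed balls of radius $2\lambda^m\operatorname{diam}X$.*

*Proof.* Take a maximal set of points of $\mathcal H_U$ whose mutual distances exceed $2\lambda^m\operatorname{diam}X$, and let $M$ be its size. The points lie in $M$ disjoint sets $G_w(X)$ with $w\in U^m$. The attractor of $M$ contractions with disjoint images and lower Lipschitz constant $\ell^m$ has Hausdorff dimension at least $\log M/\log\ell^{-m}$ [9, Proposition 9.7]. This attractor is contained in $\mathcal H_U$, so $M\le\ell^{-ms}$. ∎

### 2.4 Two estimates for holomorphic functions

We use the following form of the two-constants theorem (see [18]). Let $D\subset\mathbb C^N$ be a bounded domain, $E\subset D$ a real ball, and $D'$ a relatively compact subset of $D$. There is $\vartheta>0$ such that
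$$\sup_{D'}|f|\le(\sup_E|f|)^\vartheta$$
for every scalar or vector valued holomorphic $f$ with $|f|\le1$ on $D$.

**Lemma 2.3.** *There is $C=C(N,r,\lambda_0)$ with the following property. If $f$ is holomorphic on $\Omega$, $\|f\|\le1$ and $\|f\|'\ge\delta>0$, then*
$$\sup_{B(x,s)}|f|\ge\delta^{C\log(1/s)}\qquad(x\in X,\ 0<s<r/2).$$

*Proof.* Let $M(t)$ be the supremum of $|f|$ on the complex ball of radius $t$ about $x$. The two-constants theorem, applied to finitely many real balls, gives $M(r/2)\ge\delta^C$ uniformly in $x$. Since $\log M(t)$ is convex in $\log t$ and $M(r)\le1$, we get $M(s/2)\ge\delta^{C\log(1/s)}$. Now apply the two-constants theorem in the complex ball of radius $s$, with $E=B(x,s)$. By scaling, its exponent does not depend on $s$. ∎

**Lemma 2.4.** *Let $\Gamma\subset\mathbb C$ be a bounded convex open neighbourhood of $[-1,1]$, and let $p\ge1$. There are $c,C>0$ with the following property. If $U\subset[-1,1]$ has $J$ points, and $F$ is holomorphic on $\Gamma^p$, bounded by $1$ and zero on $U^p$, then $|F|\le Ce^{-cJ}$ on $[-1,1]^p$.*

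*Proof.* Identify $\Gamma$ conformally with the unit disc, and let $\beta$ be the Blaschke product with zeros $U$. Then $|\beta|\le e^{-cJ}$ on the compact image of $[-1,1]$.

In the Hardy space $H^2$, the span of the reproducing kernels at the points of $U$ is $H^2\ominus\beta H^2$. Its kernel on the diagonal is $(1-|\beta(u)|^2)/(1-|u|^2)$. In the Hardy space of the polydisc, $F$ is orthogonal to the $p$-th tensor power of this span. Hence
$$|F(u)|^2\le\frac{1-\prod_i(1-|\beta(u_i)|^2)}{\prod_i(1-|u_i|^2)}\le Ce^{-2cJ}.\qquad∎$$

## 3 Dimension of the pullback attractor

We can now state the main result.

**Theorem 3.1.** *Let $0<\rho_0<1$, $b\in\mathbb R^N$ and $W_0\in\mathbb R^{N\times N}$ with $\|W_0\|_2=1$. Assume that*

- **W1** *$W_0$ is invertible and has no zero entry;*
- **W2** *the numbers $b_j(W_0^{-1}b)_j$, $1\le j\le N$, are non-zero and pairwise distinct.*

*There is $C=C(W_0,b,\rho_0)$ such that, for every $0<\rho\le\rho_0$ and every finite $U\subset[-1,1]$ with $J\ge C\log^2(2/\rho)$ elements, the network (1) satisfies*
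$$\min\Big\{N,\frac{\log J-C}{\log(1/\rho)}\Big\}\le\dim_H\mathcal H_U\le\dim_B\mathcal H_U\le\min\Big\{N,\frac{\log J}{\log(1/\rho)}\Big\}. \tag{3}$$
*Consequently there is $C'=C'(W_0,b,\rho_0)$ such that every compact $U\subset[-1,1]$ with at least $C'\rho^{-N}$ elements has $\dim_H\mathcal H_U=N$. Every $U$ with fewer than $\rho^{-N}$ elements has $\dim_B\mathcal H_U<N$.*

**Remark on the conditions of Theorem 3.1.** Conditions W1 and W2 are unchanged by rescaling the matrix or the vector $b$. Together they fail only on a proper algebraic set: W1 is plainly generic, and W2 holds for the identity matrix and $b=(1,\dots,N)$. They therefore hold almost surely when the weights are sampled from a density and then rescaled, as in [8, Section 4]. Other bounded input ranges can be absorbed into $b$.

Theorem 3.1 will follow from a general statement.

**Theorem 3.2.** *Let $(g_a)_{a\in U}$ be an analytic reservoir with rates $\ell,\lambda$ and $\#U=J<\infty$. Assume the following.*

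- **S1 (Exponential separation)** *There is $C_1>0$ such that $\sup_X|G_w-G_{w'}|\ge e^{-C_1m}$ for all $m\ge1$ and all distinct $w,w'\in U^m$.*
- **S2 (Irreducibility)** *For every non-zero $V\in\mathcal O$ there is a finite set of words $w$ such that the vectors $G_w^*V(x)$ span $\mathbb R^N$ at each $x\in X$.*

*Put $s=\dim_H\mathcal H_U$ and $\kappa=\log(2\lambda^2/\ell^2)$. Then either $s=N$, or for every $\theta\in(0,1)$,*
$$(1-\theta)\log J\le s\log\frac1\ell+N\kappa+N\sum_{|\alpha|\ge1}\Big(\kappa-(|\alpha|-1)\,\theta\log\frac1\lambda\Big)^+, \tag{4}$$
*where the sum is over multi-indices $\alpha\in\mathbb N_0^N$.*

The constant $C_1$ does not appear in (4). This is why the spacing of the letters plays no role in Theorem 3.1.

The proof has two parts. Section 3.1 shows that, under S2, almost invariance of $\mu$ along one non-zero analytic vector field forces $s=N$. Section 3.2 constructs such a field, under S1, whenever (4) fails. In these two sections constants may depend on the reservoir.

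### 3.1 Almost invariance and full dimension

Let $\mathcal F_t$ be the set of functions $F:\mathbb R^N\to[-1,1]$ with Lipschitz constant at most $1/t$. For a bounded Borel vector field $V$ on $X$, define
$$\delta_t(V)=\sup_{F\in\mathcal F_t}\Big|\int\big(F(x+tV(x))-F(x)\big)\,d\mu(x)\Big|.$$
Note that $\delta_t\le2$ and $|\delta_t(V)-\delta_t(V')|\le\sup_X|V-V'|$.

Let $\omega(v)=c_Ne^{-|v|}$, normalised to be a probability density on $\mathbb R^N$. The next proof uses a weighting of trajectories familiar from the work of Donsker and Varadhan [7].

**Lemma 3.3.** *Regard $v\in\mathbb R^N$ as a constant vector field. If $\liminf_{t\to0}\int\delta_t(v)\,\omega(v)\,dv=0$, then $\dim_H\mathcal H_U=N$.*

*Proof.* For $0<t\le1$ put $f(x)=t^{-N}\int\omega((x-y)/t)\,d\mu(y)$. This is a bounded positive probability density, and $\log f$ is $(1/t)$-Lipschitz.

Fix a smooth function $0\le\chi\le1$ with compact support in $\Omega_{\mathbb R}$ and $\chi=1$ on $X$. Define
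$$\psi(x)=\frac1J\sum_{a\in U}\chi(g_a^{-1}x)\,\big|\det D(g_a^{-1})(x)\big|\,\frac{f(g_a^{-1}x)}{f(x)},$$
where the term indexed by $a$ is zero outside $g_a(\Omega_{\mathbb R})$.

Since $g_a$ contracts distances and $(g_a)_*\mu\le J\mu$, we have $f(g_a^{-1}x)\le Jf(x)$. The logarithm of the ratio $f(g_a^{-1}x)/f(x)$ is $(C/t)$-Lipschitz. Hence $\psi/C\in\mathcal F_t$ for some $C$ independent of $t$. Also $\int\psi f\,dx=\int\chi f\,dx\le1$. Therefore
$$\int\psi\,d\mu\le1+C\int\delta_t(v)\,\omega(v)\,dv.$$

Given $\varepsilon>0$, fix $t$ for which the right side is at most $1+\varepsilon$. The function $\psi$ is positive on the compact set $\bigcup_ag_a(X)$, so $\log\psi$ is Lipschitz there. Jensen's inequality gives $\int\log\psi\,d\mu\le\varepsilon$. By Birkhoff's theorem there are $n_0$ and an event $E$ of positive probability on which
$$\sum_{i=0}^{n-1}\log\psi(Z_i)\le2\varepsilon n\qquad\text{for all }n\ge n_0. \tag{5}$$

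For Borel $h\ge0$, a change of variables gives
$$\frac1J\sum_a\int_X\frac{h(g_ay)}{\psi(g_ay)}f(y)\,dy\le\int_Xhf\,dx.$$
Iterating,
$$J^{-n}\sum_{a_1,\dots,a_n}\int_X\frac{h(G_{a_1\dots a_n}y)}{\prod_{i=1}^n\psi(G_{a_i\dots a_n}y)}f(y)\,dy\le\int_Xhf\,dx. \tag{6}$$

Let $B$ be a ball of radius $\lambda^n$, with $n\ge n_0$. Let $h$ be the indicator of the concentric closed ball of radius $(1+\operatorname{diam}X)\lambda^n$. Consider a word $a_1\dots a_n$ that occurs on $E\cap\{Z\in B\}$. Its numerator in (6) equals $1$ on $X$. Its denominator is at most $Ce^{2\varepsilon n}$, by (5) and the bound $|G_{a_i\dots a_n}y-Z_{i-1}|\le C\lambda^{n-i}$. Summing over these words gives
$$\mathbb P(E,\ Z\in B)\le Ce^{2\varepsilon n}\lambda^{nN}.$$
The mass distribution principle yields $\dim_H\mathcal H_U\ge N-2\varepsilon/\log(1/\lambda)$. Let $\varepsilon\to0$. ∎

**Proposition 3.4.** *Assume S2. If $\delta_{t_n}(V)\to0$ for some non-zero $V\in\mathcal O$ and some sequence $t_n\to0$, then $\dim_H\mathcal H_U=N$.*

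*Proof.* Let $\mathcal V$ be the set of Lipschitz vector fields $Y$ on $X$ with $\delta_{t_n}(Y)\to0$. Write $t=t_n$. We establish three properties of $\mathcal V$.

(i) *If $Y\in\mathcal V$ and $h\in L^1(\mu)$, then $\int(F(x+tY(x))-F(x))h(x)\,d\mu\to0$ uniformly in $F\in\mathcal F_t$.* For bounded Lipschitz $h$, the integrand equals $(Fh)(x+tY(x))-(Fh)(x)+O(t)$, and $Fh$ is a bounded multiple of an element of $\mathcal F_t$. The general case follows by approximation in $L^1(\mu)$.

(ii) *$\mathcal V$ is an additive group.* Let $Y\in\mathcal V$, and let $Y'$ be any Lipschitz field, extended to $\mathbb R^N$. Applying the definition to the test function $x\mapsto\frac12F(x+tY'(x))$ shows that
$$\int\big(F(x+tY+tY')-F(x+tY')\big)\,d\mu\to0$$
uniformly in $F\in\mathcal F_t$. Take $Y'\in\mathcal V$ or $Y'=-Y$.

(iii) *If $Y\in\mathcal V$, then $g_a^*Y\in\mathcal V$.* For $F\in\mathcal F_t$, extend $F\circ g_a^{-1}$ from $g_a(\Omega_{\mathbb R})$ to a function $\tilde F\in\mathcal F_{\ell t}$. Then
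$$F(x+t\,g_a^*Y(x))-F(x)=\tilde F(g_ax+tY(g_ax))-\tilde F(g_ax)+O(t).$$
Apply (i) to $\ell\tilde F$, with $h$ the density of $(g_a)_*\mu$ with respect to $\mu$.

By (iii) and S2, there are $Y_1,\dots,Y_q\in\mathcal V$ that span $\mathbb R^N$ at every point of $X$. Any $v\in\mathbb R^N$ can be written as $v=\sum_ih_i(x)Y_i(x)$ with continuous $h_i$. For an integer $M\ge1$ put $Y^M=\sum_i\lfloor Mh_i\rfloor Y_i$. On each piece of a finite Borel partition of $X$, this field agrees with an element of $\mathcal V$, by (ii). So (i) gives $\delta_{t_n}(Y^M)\to0$.

We have $|Y^M-Mv|\le C$, where $C=\sum_i\sup_X|Y_i|$ is independent of $v$ and $M$. Since $\mathcal F_{Mt}\subset\mathcal F_t$,
$$\limsup_{n\to\infty}\delta_{Mt_n}(v)\le C/M.$$
Because $\delta_t\le2$, Fatou's lemma gives the same bound for $\limsup_n\int\delta_{Mt_n}(v)\,\omega(v)\,dv$. As $M$ is arbitrary, Lemma 3.3 applies. ∎

### 3.2 Overlaps produce an almost invariant vector field

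We begin with a multiscale pigeonhole argument in the spirit of [13].

**Lemma 3.5.** *Fix $D\in\mathbb N$ and $\gamma,C,\eta>0$. There is $\varepsilon>0$ such that the following holds for all large $n$. Let $(V_w)_{w\in\mathcal W}$ be at least $e^{\gamma n}$ points of a $D$-dimensional real normed space, with mutual distances in $[e^{-Cn},1]$. Let $w$ be uniform on $\mathcal W$, and let $Z$ be a random vector with $I(w;Z)\le\varepsilon n$. For $S\subset\mathcal W$, let $\nu_S$ be the law of $Z$ given $w\in S$.*

*Then there are distinct $w,w'\in\mathcal W$ and sets $S\ni w$, $S'\ni w'$ such that $\|\nu_S-\nu_{S'}\|_{TV}\le\eta$ and both $\{V_y\}_{y\in S}$ and $\{V_y\}_{y\in S'}$ have diameter at most $\eta\|V_w-V_{w'}\|$.*

*Proof.* In a suitable basis, the norm is within a factor $D$ of the supremum norm. After adjusting $C$ and $\eta$, we may assume that the points lie in $[0,1)^D$ with the supremum norm.

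Let $q\ge2$ be an integer, and let $Q_j$ be the $q$-adic cube of side $q^{-j}$ containing $V_w$. Then $Q_{j_0}$ determines $w$ for $j_0=\lfloor Cn/\log q\rfloor+1$. For $j<j_0$, let $w'$ be a conditionally independent copy of $w$ given $Q_j$, and put
$$p_j=\mathbb P\big(\|V_w-V_{w'}\|>q^{-j-1}\big).$$
Outside this event, $w'$ leaves at most $3^D$ possibilities for $Q_{j+1}$. Thus
$$H(Q_{j+1}\mid Q_j)=H(Q_{j+1}\mid Q_j,w')\le\log(2\cdot3^D)+p_jD\log q.$$
The left sides sum to $H(w)\ge\gamma n$. Fix $q$ so that $j_0\log(2\cdot3^D)\le\gamma n/2$ for large $n$. The average of the $p_j$ is then at least some $c=c(D,\gamma,C)>0$.

Fix $M$ with $q^{1-M}\le\eta$. The chain rule gives
$$\sum_{j<j_0}I(Q_{j+M};Z\mid Q_j)\le M\varepsilon n.$$
Identify a cube with the set of indices whose points it contains. By Pinsker's inequality, the average over $j$ of $\mathbb E\|\nu_{Q_{j+M}}-\nu_{Q_j}\|_{TV}$ is $O(\sqrt{M\varepsilon})$. The same holds for the cubes of $w'$.

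For small $\varepsilon$, Markov's inequality gives an index $j$ and an outcome for which both distances are at most $\eta/2$ and $\|V_w-V_{w'}\|>q^{-j-1}$. Take for $S$ and $S'$ the two cubes of level $j+M$. ∎

In the next proof, the replacement of long compositions by Taylor polynomials of bounded degree follows Rapaport [22]. The entropy identity in Step 2 underlies the projection entropy of Feng and Hu [10].

**Proposition 3.6.** *Assume S1, and suppose that (4) fails for some $\theta\in(0,1)$. Then there are a non-zero $V\in\mathcal O$ and a sequence $t_n\to0$ with $\delta_{t_n}(V)\to0$.*

*Proof.* Let $\Theta$ be the right side of (4), and choose $\theta_1\in(\theta,1)$ with $(1-\theta_1)\log J>\Theta$. Put $\sigma=\lambda e^{-\kappa}$, so that
$$\lambda\sigma/\ell^2=\tfrac12,\qquad\sigma/\ell\le\tfrac12. \tag{7}$$
For large $n$, let $\mathcal M_n$ be the set of integers $m=n+k$ with $\theta\le k/m\le\theta_1$. It has at least $cn$ elements, all at most $Cn$. Write $a_1\dots a_m=wv$, where $w$ has length $n$ and $v$ has length $k$. All estimates are uniform in $m\in\mathcal M_n$.

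*Step 1: grouping words into classes.* Fix $x_*\in\mathcal H_U$ and put $x_v=G_v(x_*)$. The set $G_v(\Omega)$ lies within $C\lambda^k$ of $x_v$. Expand
$$G_w(x_v+y)=\sum_\alpha c_\alpha y^\alpha.$$
Here $c_0\in\mathcal H_U$, and $|c_\alpha|\le C_\alpha\lambda^n$ for $|\alpha|\ge1$. On $G_v(\Omega)$, the remainder after degree $d$ is
$$O_d\big(\lambda^{n+(d+1)k}\big)=O_d\big(\lambda^{(1+d\theta)m}\big). \tag{8}$$

Fix $d$ with $\lambda^{1+d\theta}\le\sigma$. The *class* $\mathcal C$ of $wv$ consists of $v$ and of the vectors $\lambda^{|\alpha|k}c_\alpha$, $|\alpha|\le d$, rounded to the grid $\sigma^m\mathbb Z^N$. Words in the same class satisfy
$$\|G_{wv}-G_{w'v}\|\le C\sigma^m. \tag{9}$$

By Lemma 2.2, the rounded $c_0$ takes at most $C\ell^{-ms}e^{N\kappa m}$ values. For $|\alpha|\ge1$, the rounded vector takes at most
$$C\exp\Big(Nm\big(\kappa-(|\alpha|-1)\theta\log\tfrac1\lambda\big)^+\Big)$$
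values. So there are at most $Ce^{\Theta m}$ classes for each $v$. Since $n\ge(1-\theta_1)m$, there is $\gamma>0$ such that, for large $n$,
$$H(w\mid\mathcal C)\ge n\log J-\Theta m-C\ge2\gamma n. \tag{10}$$

*Step 2: within a class, the state says little about the word.* We claim that
$$I(w;Z\mid\mathcal C)=o(n). \tag{11}$$
Put $h=H(a_1\mid Z)$. The maps are injective on $X$ and the letters are independent, so
$$H(wv\mid Z)=\sum_{i=1}^mH(a_i\mid Z_{i-1},a_1,\dots,a_{i-1})=mh.$$

Choose a representative $w_{\mathcal C}v$ of each class. Let $Y$ be $G_{w_{\mathcal C}v}(Z_m)$ rounded to $\sigma^m\mathbb Z^N$. By (9), $|Y-Z|\le C\sigma^m$, and so $H(Y\mid Z)\le C$. By (7), the data $(Y,a_1,\dots,a_{i-1})$ locate $Z_{i-1}$ to within $C2^{-m}$ for each $i\le m$.

Given $\varepsilon>0$, take a finite partition $\mathcal Q$ of $X$ with $\mu$-null boundaries and $H(a_1\mid\mathcal Q(Z))\le h+\varepsilon$. The same data predict $\mathcal Q(Z_{i-1})$ with an error probability that tends to zero uniformly in $i$. Fano's inequality gives
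$$H(a_i\mid Y,a_1,\dots,a_{i-1})\le h+2\varepsilon$$
for large $m$. Thus $H(wv\mid Y)\le mh+o(m)$.

Given $\mathcal C$, the variable $Y$ is independent of $wv$. Since $\mathcal C$ is a function of $wv$,
$$\begin{aligned}I(w;Z\mid\mathcal C)&=H(wv\mid Y,\mathcal C)-H(wv\mid Z,\mathcal C)\\&=H(wv\mid Y)-H(wv\mid Z)+H(\mathcal C\mid Z)-H(\mathcal C\mid Y)\\&\le o(m)+H(Y\mid Z).\end{aligned}$$
This proves (11).

*Step 3: a finite-dimensional space of vector fields.* Fix $R$ with $\lambda^{1+R\theta}\le\sigma e^{-C_1}$. Let $\mathcal P$ be the space of polynomial maps $\mathbb R^N\to\mathbb R^N$ of degree at most $R$. Let $D$ be its dimension, and fix a norm $|P|$ on it. For $P\in\mathcal P$ define
$$E_mP=(DG_{a_1\dots a_m})^{-1}\,(P\circ G_{a_{n+1}\dots a_m})\in\mathcal O.$$
Because $G_v(X)$ contains a ball of radius $\ell^k$,
$$e^{-Cm}|P|\le\|E_mP\|\le e^{Cm}|P|.$$
Moreover $E_{m+1}P=g_{a_{m+1}}^*E_mP$. By (2),
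$$\ell^{m+1}\|E_{m+1}P\|\le\ell^m\|E_mP\|'\le\ell^m\|E_mP\|. \tag{12}$$

The unit balls $\mathcal B_m$ of the norms $P\mapsto\ell^m\|E_mP\|$ therefore increase with $m$. Their logarithmic volumes are $O(n)$ for $m\le Cn$. Put $\beta=\gamma/(3\log J)$. For every sequence of letters, the ratio $\operatorname{vol}\mathcal B_{m+1}/\operatorname{vol}\mathcal B_m$ is at most a fixed constant for all but a proportion $\beta$ of $m\in\mathcal M_n$.

For such $m$ we have $\mathcal B_{m+1}\subset L\mathcal B_m$, with $L$ independent of $n$ and of the letters. Indeed, if a point of $\mathcal B_{m+1}$ has $\mathcal B_m$-norm $T$, then $2\mathcal B_{m+1}$ contains $\lfloor T/3\rfloor$ disjoint translates of $\mathcal B_m$. Together with (12), this gives
$$\|E_mP\|'\ge L^{-1}\|E_mP\|\qquad\text{for all }P\in\mathcal P. \tag{13}$$
Call $a_1\dots a_m$ *regular* if (13) holds. By averaging, we can fix $m\in\mathcal M_n$ for which the word is regular with probability at least $1-\beta$.

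*Step 4: choosing a class.* Given $\mathcal C$, the word $w$ is uniform on a set $\mathcal W\subset U^n$. By (10), $\#\mathcal W\ge e^{\gamma n}$ with probability at least $3\beta$. The class contains a regular word with probability at least $1-\beta$. By (11) and Markov's inequality, the mutual information of $w$ and $Z$ within the class is $o(n)$ with probability at least $1-\beta$.

Fix a class with all three properties and a regular word $w_0v$ in it. Let $E$ be the operator $E_m$ of this word. For $w\in\mathcal W$ put $\Phi_w=G_{wv}$ and $V_w=EP_w$, where $P_w$ is the Taylor polynomial of degree $R$ of $G_w$ at $x_v$. By (7), (8) and the choice of $R$,
$$V_w-V_{w'}=(D\Phi_{w_0})^{-1}(\Phi_w-\Phi_{w'})+O(2^{-m}e^{-C_1m})\quad\text{on }\Omega. \tag{14}$$
For distinct $w,w'$ and large $n$, condition S1 and (9) now give
$$\tfrac12e^{-C_1m}\le\|V_w-V_{w'}\|\le C2^{-m}. \tag{15}$$

Let $x\in X$. By (9), the point $x'=\Phi_{w'}^{-1}\Phi_w(x)$ is defined in $\Omega_{\mathbb R}$, and $|x'-x|\le C(\sigma/\ell)^m$. We have $\Phi_w(x)-\Phi_{w'}(x)=A(x'-x)$, where $A$ is the average of $D\Phi_{w'}$ over the segment $[x,x']$. Cauchy's estimates and (9) give
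$$\|A-D\Phi_{w_0}(x)\|_2\le C\sigma^m+C\lambda^m(\sigma/\ell)^m.$$
By (7), $D\Phi_{w_0}(x)^{-1}A$ is within $C2^{-m}$ of the identity. Combining this with (14) and (15),
$$\Phi_{w'}^{-1}\Phi_w(x)=x+(V_w-V_{w'})(x)+O\big(2^{-m}\|V_w-V_{w'}\|\big). \tag{16}$$

*Step 5: passing to the limit.* Given $0<\eta<1$, apply Lemma 3.5 in the space $E\mathcal P$, for large $n$. We obtain $w,w',S,S'$. Put
$$t=\|V_w-V_{w'}\|,\qquad V=(V_w-V_{w'})/t.$$
The measures $\nu_S$ and $\nu_{S'}$ are the averages of $(\Phi_y)_*\mu$ over $y\in S$ and over $y\in S'$. By (16), $\Phi_{w'}^{-1}\Phi_y(x)$ lies within $2\eta t$ of $x+tV(x)$ when $y\in S$, and within $2\eta t$ of $x$ when $y\in S'$. Integrating $F\circ\Phi_{w'}^{-1}$ against $\nu_S-\nu_{S'}$, for $F\in\mathcal F_t$, gives $\delta_t(V)\le5\eta$.

Now let $\eta\to0$ and $n\to\infty$. Then $t\to0$ by (15). The fields $V$ satisfy $\|V\|=1$ and, by (13), $\|V\|'\ge1/L$, where $L$ does not depend on $\eta$. By Montel's theorem, a subsequence converges uniformly on $\Omega'$ to a non-zero element of $\mathcal O$. This limit has the required property. ∎

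*Proof of Theorem 3.2.* If (4) fails for some $\theta$, Propositions 3.6 and 3.4 give $s=N$. ∎

### 3.3 Conditions of Theorem 3.2 for ESNs

From now on $g_u(x)=\tanh(Wx+bu)$, where $W=\rho W_0$, and W1 and W2 hold. Choose $r$ with $\lambda_0:=\rho_0/\cos^2r<1$. The identity $|\cosh(x+iy)|^2=\sinh^2x+\cos^2y$ shows that $(g_u)_{|u|\le1}$ is an analytic reservoir with rates
$$\lambda=\frac{\rho}{\cos^2r},\qquad\ell=\frac{\rho}{\|W_0^{-1}\|_2\cosh^2(\sqrt N+1+|b|)}. \tag{17}$$
In particular, $\kappa$ does not depend on $\rho$.

We first verify S1. The argument adapts the dual IFS of [4], using the Jacobian determinant in place of the derivative.

**Lemma 3.7.** *Every finite $U\subset[-1,1]$ satisfies S1.*

*Proof.* Constants in this proof may depend on $\rho$ and $U$. For a word $y$ put
$$\Lambda_y(x)=\log|\det DG_y(x)|-\log|\det DG_y(0)|.$$
Then $\Lambda_{ya}=\Lambda_a+\Lambda_y\circ g_a-\Lambda_y(g_a(0))$. Summing a geometric series shows that all the $\Lambda_y$ extend holomorphically to $\Omega$ with a common bound. We claim that there is $\delta>0$ with
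$$\|\Lambda_{ya}-\Lambda_{y'a'}\|'\ge\delta\qquad\text{for all words }y,y'\text{ and all letters }a\ne a'. \tag{18}$$

Suppose not. Along a sequence with $a,a'$ fixed, we may assume that $\Lambda_y\to\Lambda$ and $\Lambda_{y'}\to\Lambda'$ locally uniformly on $\Omega$, and that
$$\Lambda_a+\Lambda\circ g_a=\Lambda_{a'}+\Lambda'\circ g_{a'}+\text{const}\quad\text{on }X. \tag{19}$$
We may also assume that $y'$ is always empty or always ends in the same letter $a''$. In the first case $\Lambda'=0$. In the second, a further subsequence gives $\Lambda'=\Lambda_{a''}+\Lambda''\circ g_{a''}+\text{const}$, with $\Lambda''$ bounded and holomorphic on $\Omega$. Since $g_{a''}(\mathbb R^N)\subset X$, this formula extends $\Lambda'$ real analytically to $\mathbb R^N$. Since $W$ is invertible and $\log\operatorname{sech}^2t\le\log4-2|t|$, the extension satisfies $\Lambda'(x)\le C-c|x|$. In the same way, $\Lambda$ extends real analytically to $\mathbb R^N$.

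The addition formula for $\tanh$ gives $g_{a'}=M\circ g_a$, where
$$M(x)_j=\frac{x_j+\tau_j}{1+\tau_jx_j},\qquad\tau_j=\tanh\big(b_j(a'-a)\big)\ne0.$$
So (19) says that
$$\Lambda(x)=\log\det DM(x)+\Lambda'(M(x))+\text{const}$$
on $g_a(X)$. By analyticity, this identity holds on the convex set where all $1+\tau_jx_j>0$.

Put $x=-(1-\varepsilon)e_1/\tau_1$ and let $\varepsilon\downarrow0$. The left side stays bounded. On the right, $\log\det DM(x)=2\log(1/\varepsilon)+\text{const}$ and $|M(x)|\ge c/\varepsilon$. The right side tends to $+\infty$ in the first case and to $-\infty$ in the second. This contradiction proves (18).

Now write distinct words of length $m$ as $w=yav$ and $w'=y'a'v$, with $a\ne a'$. Let
$$f=\log|\det DG_{ya}|-\log|\det DG_{y'a'}|=f(0)+\Lambda_{ya}-\Lambda_{y'a'}.$$
By (18), its holomorphic extension satisfies $\|f\|'\ge\max\{|f(0)|,\delta/2\}$. Also $\|f\|\le|f(0)|+C$. Lemma 2.3, applied to $f/\|f\|$, gives a point of $B(G_v(0),r\ell^m/4)$ at which $|f|\ge e^{-Cm}$.

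Suppose $\sup_X|G_w-G_{w'}|\le\varepsilon^2$, with $0<\varepsilon\le\ell^m/2$. Then $|G_{ya}-G_{y'a'}|\le\varepsilon^2$ on $B(G_v(0),\ell^m)\subset G_v(X)$. Second derivatives are bounded, so the first derivatives differ by at most $C\varepsilon$ on the ball of half the radius. Both determinants have modulus at least $\ell^{Nm}$, so $|f|\le C\varepsilon\ell^{-Nm}$ there. Hence $\varepsilon\ge e^{-Cm}$, which proves S1. ∎

To verify S2, we let the inputs steer a state and a covector together. Define
$$\hat g_u(x,\xi)=\big(g_u(x),\ \rho\,Dg_u(x)^{-T}\xi\big)=\big(g_u(x),\ \operatorname{diag}(\cosh^2(\rho W_0x+bu))\,W_0^{-T}\xi\big).$$
The second expression is real analytic in all variables, including at $\rho=0$. For $\underline u\in\mathbb R^p$ put $\hat G_{\underline u}=\hat g_{u_1}\circ\dots\circ\hat g_{u_p}$.

The next lemma uses the Lie algebraic approach to discrete-time accessibility of Jakubczyk and Sontag [16]. Accessibility of the states of recurrent networks was studied in [1].

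**Lemma 3.8.** *Let $\rho>0$, $x\in X$ and $\xi\ne0$. For some $p$, the map $\underline u\mapsto\hat G_{\underline u}(x,\xi)$ has rank $2N$ at some point of $\mathbb R^p$.*

*Proof.* Let $d$ be the largest rank attained, over all $p$ and $\underline u$. A *sheet* is the embedded image, under one of these maps, of an open piece of a $d$-dimensional affine subspace of $\mathbb R^p$. If $S$ is a sheet, so is $\hat g_0(S)$. By maximality of $d$, the vector $\partial_u\hat g_u(\zeta)|_{u=0}$ is tangent to $\hat g_0(S)$ for every $\zeta\in S$.

Put $e=W^{-1}b$. Let $T_u$ and $M_u$ be the local flows of
$$Y_1=\sum_je_j\partial_j,\qquad Y_2=\sum_jb_j(1-x_j^2)\partial_j.$$
Then $g_u=g_0\circ T_u=M_u\circ g_0$. It follows that the cotangent lift of $Y_1$ is tangent to every sheet, and that the lift of $Y_2$ is tangent to every sheet of the form $\hat g_0(S)$. Sheets of this form are therefore tangent to the lifts of the whole Lie algebra generated by $Y_1$ and $Y_2$.

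We have $[Y_1,Y_2]=-2\sum_jb_je_jx_j\partial_j$. Bracketing $Y_1$ repeatedly with this field produces $\sum_j(b_je_j)^ke_j\partial_j$ for all $k\ge0$, up to non-zero factors. By W2 and Vandermonde's determinant, the Lie algebra contains each $\partial_j$. It also contains $[\partial_j,Y_2]=-2b_jx_j\partial_j$. Thus sheets of the form $\hat g_0(S)$ are tangent to all the fields $\partial/\partial x_j$ and $\xi_j\,\partial/\partial\xi_j$.

Among all points $(x',\xi')$ of such sheets, choose one for which $\xi'$ has the largest number of non-zero entries. Let $E$ be the corresponding coordinate subspace. The sheet contains a neighbourhood of this point in $\mathbb R^N\times E$. Applying $\hat g_0$ and using maximality, we find that an open subset of $W_0^{-T}E$ consists of vectors with at most $\dim E$ non-zero entries. So $W_0^{-T}E$ is a coordinate subspace. Then $E$ contains a column of $W_0^T$, and W1 forces $E=\mathbb R^N$. Hence $d=2N$. ∎

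To make this uniform in $\rho$, we use two facts about a compact semianalytic set $Q$.

- The ring of germs of real analytic functions along $Q$ is Noetherian (Frisch [12]).
- If $f,h$ are real analytic near $Q$ and $h$ vanishes at every zero of $f$ in $Q$, then $|f|\ge c|h|^k$ on $Q$ for some $c,k>0$ (Łojasiewicz's inequality, see [5]).

In the rest of this section, constants depend only on $W_0$, $b$ and $\rho_0$ unless we say otherwise.

**Lemma 3.9.** *There are $p,k,c$ such that, for all $0<\rho\le\rho_0$, $x\in X$ and $|\xi|=1$, the set $\{\hat G_{\underline u}(x,\xi):\underline u\in[-1,1]^p\}$ contains a ball of radius $c\rho^k$ in $\mathbb R^{2N}$.*

*Proof.* Let $f_p(\rho,x,\xi)$ be the integral over $[-\frac12,\frac12]^p$ of the sum of the squares of the $2N\times2N$ minors of $\partial_{\underline u}\hat G_{\underline u}(x,\xi)$. It is real analytic near $Q=[0,\rho_0]\times X\times S^{N-1}$.

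Consider a point of $Q$ with $\rho>0$. By analyticity in $\underline u$, we have $f_p>0$ exactly when rank $2N$ is attained somewhere in $\mathbb R^p$. This happens for some $p$ by Lemma 3.8, and it implies $f_{p+1}>0$.

Finitely many of the $f_p$ generate the ideal of all of them. So a single $f_p$ is positive at every point of $Q$ with $\rho>0$, and Łojasiewicz's inequality gives $f_p\ge c\rho^k$. Some minor is therefore at least $c\rho^{k/2}$ in modulus at a point of $[-\frac12,\frac12]^p$. The first and second derivatives in $\underline u$ are uniformly bounded. The inverse function theorem now gives a ball of radius $c\rho^k$ in the image. ∎

**Lemma 3.10.** *There is $C$ such that, for $0<\rho\le\rho_0$, every finite $U\subset[-1,1]$ with $J\ge C\log^2(2/\rho)$ elements satisfies S2.*

*Proof.* Call a non-zero $V\in\mathcal O$ *balanced* if $\|V\|'\ge(\ell/2)\|V\|$. Let $p$ be as in Lemma 3.9.

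*Step 1: the pullbacks of a balanced field span.* Let $V$ be balanced with $\|V\|=1$. For $x\in X$ and a unit vector $\xi$, put
$$F(\underline u)=\rho^p\,\xi^TG_{\underline u}^*V(x)=(\xi')^TV(x'),\qquad\text{where }(x',\xi')=\hat G_{\underline u}(x,\xi).$$
There is a convex complex neighbourhood $\Gamma$ of $[-1,1]$, independent of $\rho$, such that $g_u$ is holomorphic and maps $\Omega$ into $\Omega$ for $u\in\Gamma$. So $F$ is holomorphic on $\Gamma^p$ and bounded there by a constant.

By Lemma 3.9, the points $(x',\xi')$ cover a product of two balls of radius $c\rho^k$. By Lemma 2.3 and (17), the first ball contains a point $x'$ with $|V(x')|\ge\exp(-C\log^2(2/\rho))$. The second contains a vector $\xi'$ with $|(\xi')^TV(x')|\ge c\rho^k|V(x')|$. Hence
$$\sup_{[-1,1]^p}|F|\ge\exp\big(-C\log^2(2/\rho)\big).$$
If $J$ is at least a large enough multiple of $\log^2(2/\rho)$, Lemma 2.4 shows that $F$ does not vanish identically on $U^p$. As $\xi$ was arbitrary, the vectors $G_w^*V(x)$, $w\in U^p$, span $\mathbb R^N$.

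Taking $x\in\mathcal H_U$, we also see that a balanced field cannot vanish identically on $\mathcal H_U$.

*Step 2: no non-zero $V\in\mathcal O$ vanishes identically on $\mathcal H_U$.* Suppose one does. Consider the least order of a derivative of $V$ that is non-zero somewhere on $\mathcal H_U$. This yields a scalar partial derivative $f$ of a component of $V$ which vanishes on $\mathcal H_U$, and a point $z\in\mathcal H_U$ with $Df(z)\ne0$.

Write $z=G_{a_1\dots a_n}(z_n)$ with $z_n\in\mathcal H_U$, for a fixed sequence of letters. For $n\ge1$, the function $f_n=f\circ G_{a_1\dots a_n}$ is bounded on $\Omega$ and vanishes on $\mathcal H_U$. Cauchy's estimate at $z_n$ gives $\|f_n\|\ge r\ell^n|Df(z)|$. Since $\|f_{n+1}\|\le\|f_n\|'$, some $n$ satisfies $\|f_n\|'\ge(\ell/2)\|f_n\|$. The field $f_n\partial_1$ is then balanced and vanishes on $\mathcal H_U$, contrary to Step 1.

*Step 3: every non-zero $V\in\mathcal O$ has a balanced pullback.* By Step 2, there is $z\in\mathcal H_U$ with $V(z)\ne0$. With $a_i$ and $z_n$ as above, put $V_n=G_{a_1\dots a_n}^*V$. Then $\|V_n\|\ge|V_n(z_n)|\ge|V(z)|$. If no $V_n$ were balanced, (2) would give $\|V_{n+1}\|\le\|V_n\|/2$ for all $n$, which is impossible. Applying Step 1 to a balanced $V_n$ proves S2. ∎

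*Proof of Theorem 3.1.* For any $J$, the set $\mathcal H_U$ is covered by the $J^n$ sets $G_w(X)$, $w\in U^n$, each of diameter at most $\rho^n\operatorname{diam}X$. This proves the upper bound in (3) and the last assertion of the theorem.

Let $J\ge C\log^2(2/\rho)$, and suppose $s=\dim_H\mathcal H_U<N$. By Lemmas 3.7 and 3.10 and Theorem 3.2, inequality (4) holds for every $\theta$. Put $L=\log(1/\lambda)$. By (17), both $L$ and $\log(1/\ell)$ differ from $\log(1/\rho)$ by constants.

If $L\ge2\kappa$, take $\theta=\kappa/L$. The terms with $|\alpha|\ge2$ vanish, and $(1-\theta)^{-1}\le1+2\kappa/L$. Hence
$$\log J\le\Big(1+\frac{2\kappa}L\Big)\Big(s\log\frac1\ell+(N+N^2)\kappa\Big)\le s\log\frac1\rho+C.$$
If $L<2\kappa$, take $\theta=1/2$. Since $L\ge\log(1/\lambda_0)>0$, the right side of (4) is bounded, so $\log J\le C$. In both cases the lower bound in (3) follows.

Finally, $\log^2(2/\rho)=O(\rho^{-N})$, so (3) gives full dimension when $J\ge C'\rho^{-N}$. For infinite $U$, apply this to a large finite subset. ∎

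## 4 Examples

### 4.1 Linear reservoirs

The following elementary example, for which we claim no novelty, shows that the nonlinearity cannot be dropped. Keep the weights, and replace (1) by $x\mapsto Wx+bu$. Suppose that $\rho<1/4$ and that $W$ has a real eigenvalue $q$, as it does whenever $N$ is odd. Take the infinite compact set
$$U=\{0\}\cup\{q^j:j\ge0\}.$$

A left eigenvector for $q$ maps the pullback attractor to a multiple of $\{\sum_{k\ge0}q^ku_k:u_k\in U\}$. Each non-zero term of such a sum is a power of $q$. Up to an error $O(n|q|^n)$, the sum is determined by the multiset of exponents below $n$. This multiset has at most $n$ elements, so there are at most $\binom{2n}n\le4^n$ possibilities. The pullback attractor therefore has box-counting dimension at most
$$N-1+\frac{\log4}{\log(1/\rho)}<N.$$
If W1 and W2 hold, the tanh network with the same weights and the same inputs has dimension $N$.

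### 4.2 Driving systems of small dimension

Theorem 3.4 of [8] states that the dimension of the pullback attractor is at most that of a bi-Lipschitz driving system. That statement needs an additional hypothesis, such as a comparison between the contraction rate of the reservoir and the Lipschitz constant of the inverse of the drive. Increases of dimension under slow contraction have long been known [2, 17]. Theorem 3.1 gives an extreme instance for each network it covers.

Let $U$ be a finite alphabet with $\dim_H\mathcal H_U=N$, and number its letters $0,\dots,J-1$. Let $\iota:\mathbb Z\to\mathbb N_0$ enumerate the integers in the order $0,1,-1,2,-2,\dots$. For $\mathbf u\in U^{\mathbb Z}$, let $i_n$ be the number of the letter $\mathbf u[n]$. For $0<q<1/(2J)$ define
$$\pi(\mathbf u)=\Big(\mathbf u[0],\ \sum_{n\in\mathbb Z}i_nq^{\iota(n)}\Big)\in\mathbb R^2.$$

The distance $|\pi(\mathbf u)-\pi(\mathbf v)|$ is comparable to $q^k$, where $k$ is the least $\iota(n)$ with $\mathbf u[n]\ne\mathbf v[n]$. The shift changes $k$ by at most $2$. It therefore induces a bi-Lipschitz homeomorphism of the compact set $\pi(U^{\mathbb Z})$, whose box-counting dimension $\log J/\log(1/q)$ is as small as we wish. Yet its trajectories drive the network with input matrix $[\,b\mid0\,]$ onto $\mathcal H_U$, which has dimension $N$.

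## 5 Discussion and conclusions

For contracting tanh networks with a scalar input and weights satisfying W1 and W2, the number of input values determines the dimension of the pullback attractor to within $C/\log(1/\rho)$, provided there are at least $C\log^2(2/\rho)$ of them. The positions of the values affect only the scale at which this dimension becomes visible, and our proof gives no bound on that scale.

Several questions remain. We do not know whether sufficiently many input values force $\mathcal H_U$ to have positive volume or interior, as an interval of values does in [8]. The constant in Theorem 3.1 is not explicit, because Lemma 3.9 uses a Noetherian argument, and it would be useful to know how it grows with $N$. It is also natural to ask whether S2 already holds for every two-letter alphabet. This would remove the lower restriction on $J$ from (3).

## References

1. F. Albertini and P. Dai Pra. Forward accessibility for recurrent neural networks. *IEEE Trans. Automat. Control* 40 (1995).
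2. R. Badii et al. Dimension increase in filtered chaotic signals. *Phys. Rev. Lett.* 60 (1988).
3. B. Bárány, M. Hochman and A. Rapaport. Hausdorff dimension of planar self-affine sets and measures. *Invent. Math.* 216 (2019).
4. B. Bárány, I. Kolossváry and S. Troscheit. On exponential separation of analytic self-conformal sets on the real line. arXiv:2509.07888.
5. E. Bierstone and P. Milman. Semianalytic and subanalytic sets. *Publ. Math. IHÉS* 67 (1988).
6. A. Brown and F. Rodriguez Hertz. Entropy formula for Furstenberg entropy: invariance principle and exact dimensionality of contracting stationary measures. arXiv:2611.41798.
7. M. D. Donsker and S. R. S. Varadhan. Asymptotic evaluation of certain Markov process expectations for large time, I. *Comm. Pure Appl. Math.* 28 (1975).
8. M. Fadera. On the dimension of pullback attractors in recurrent neural networks. arXiv:2501.11357.
9. K. Falconer. *Fractal Geometry: Mathematical Foundations and Applications*, 2nd edition. Wiley, 2003.
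10. D.-J. Feng and H. Hu. Dimension theory of iterated function systems. *Comm. Pure Appl. Math.* 62 (2009).
11. Z. Feng and A. Rapaport. Dimension of self-conformal measures associated to an exponentially separated holomorphic IFS. arXiv:2608.17137.
12. J. Frisch. Points de platitude d'un morphisme d'espaces analytiques complexes. *Invent. Math.* 4 (1967).
13. M. Hochman. On self-similar sets with overlaps and inverse theorems for entropy. *Ann. of Math.* 180 (2014).
14. M. Hochman. Some problems on the boundary of fractal geometry and additive combinatorics. arXiv:1608.02711.
15. H. Jaeger. The "echo state" approach to analysing and training recurrent neural networks. GMD Report 148, 2001.
16. B. Jakubczyk and E. D. Sontag. Controllability of nonlinear discrete-time systems: a Lie-algebraic approach. *SIAM J. Control Optim.* 28 (1990).
17. J. L. Kaplan, J. Mallet-Paret and J. A. Yorke. The Lyapunov dimension of a nowhere differentiable attracting torus. *Ergodic Theory Dynam. Systems* 4 (1984).
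18. M. Klimek. *Pluripotential Theory*. Oxford University Press, 1991.
19. J. Li, W. Pan, Y. Tong and D. Xu. Dimensions of surface repellers and attractors of non-linear planar IFSs. arXiv:2608.30744.
20. J. Li, W. Pan and Z. Zhang. Dimension of affine iterated function systems on $\mathbb R^d$. arXiv:2610.15485.
21. A. Rapaport. On self-affine measures associated to strongly irreducible and proximal systems. arXiv:2212.07215.
22. A. Rapaport. Dimension of self-conformal measures associated to an exponentially separated analytic IFS on $\mathbb R$. arXiv:2412.16753.
23. P. Tiňo and B. Hammer. Architectural bias in recurrent neural networks: fractal analysis. *Neural Computation* 15 (2003).
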